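# A Short Proof that Stable Discrete Functions Can Be Identified in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bioch showed that a stable monotone discrete function can be identified from an oracle in polynomial time. We give a short proof which does not maintain approximations of the function or dualise them. A single graph search identifies a non-constant stable function in O(n³rpq) steps. Here n is the number of variables, r is the bit length of a coordinate, and p and q are the numbers of minimal and maximal vectors. Oracle calls and operations on single coordinates have unit cost. The bound is quadratic in the size of the output for fixed n. In general it can exceed the quadratic bound stated by Bioch by a factor n. That bound rests on a linear-time dualisation step which the original paper asserts without proof.

**Keywords:** Monotone discrete functions, stable functions, identification, dualisation, lexicographic order.

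## 1 Introduction

A monotone classification rule on discrete attributes is determined by its minimal vectors, and also by its maximal vectors. To identify the rule is to find both sets by querying its values. For Boolean functions this problem is polynomially equivalent to dualisation [3], which can be done in quasi-polynomial time [6].

Bioch [2] introduced the *stable* functions, for which no subset of the minimal or maximal vectors has a larger dual than the whole set. His main result is that they can be identified in polynomial time. The proof maintains an approximation of the function, proves that a disagreement with the oracle yields a new vector, and updates the dual of the approximation after each discovery. The update is the multiplication method of Berge [1], see also [4]. Similar procedures are studied by Gunopulos et al. [7] and, on products of chains, by Ehlers [5].

The running time stated in [2] is O(m_f²), where m_f is the total length of the output. It is obtained by charging O(m_f) for an update. However, stability bounds the number of terms only *after* the redundant ones have been absorbed. Before absorption there can be of the order of nq terms, and [2] gives no method for absorbing them in linear time. Comparing them pairwise gives O(n³pq²) in total, which is cubic in the number of vectors.

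We replace this machinery by one map φ, which is computed by greedy descent. The maximal elements of its fibres are called peaks. There are at most pq + 1 peaks, they can all be reached from the greatest vector, and they exhibit the whole output. These facts prove the polynomial-time theorem in full, with a bound that is quadratic in the number of vectors. **We do not prove the literal bound O(m_f²) for unbounded n.** Our bound can be larger by a factor n, and the excess arises only in the test that replaces absorption.

The closest earlier work is the depth-first form of Berge multiplication, due to Kavvadias and Stavropoulos [8] and to Murakami and Uno [9]. In the Boolean case our peaks are the complements of their intermediate transversals, and Lemma 4 below is their parent rule. They work with an explicit list of minimal vectors, and for stable functions the bound in [9] gives O(np²q). Greedy descent is the procedure MINIMAL of [2], and it is known to return a lexicographically first vector, see e.g. [5]. Our contribution is to combine these ideas: if the minimal vectors are ordered as greedy descent finds them, then the oracle itself decides absorption, and no list has to be scanned.

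Section 2 contains the definitions. In section 3 we introduce peaks and prove their two properties. The algorithm and the theorem follow in section 4. No result from the literature is used in the proof.

## 2 Positive and stable discrete functions

Let X = X₁ × ⋯ × Xₙ, where Xᵢ = {0, …, nᵢ}, be ordered componentwise, and let Y = {0, …, m}. A function f : X → Y is *positive* if x ≤ y implies f(x) ≤ f(y). Its minimal and maximal vectors are

min T(f) = {v | f(v) > 0 and f(y) < f(v) for all y < v},

max T(f) = {w | f(w) < m and f(y) > f(w) for all y > w}.

**Notation** The least and greatest elements of X are 0 and x\*. The *upper neighbours* of x are the vectors x + eⱼ with xⱼ < nⱼ, where eⱼ is the j-th unit vector. We write x[i ← t] for x with its i-th coordinate replaced by t. We put

p = |min T(f)|, q = |max T(f)|, r = ⌈log₂ maxᵢ |Xᵢ|⌉, m_f = nr(p + q).

**Problem IDENTIFICATION**

*Input:* An oracle for a positive discrete function f.
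*Output:* min T(f) and max T(f).

A *step* is an oracle call, a comparison of two function values, or an operation on one coordinate or pointer. The query vector is edited in place. A constant function is recognised and identified from f(0) and f(x\*). We therefore assume that f is not constant, so that p, q ≥ 1.

For M ⊆ min T(f) and N ⊆ max T(f) define

g_M(x) = max{f(v) | v ∈ M, v ≤ x}, h_N(x) = min{f(w) | w ∈ N, w ≥ x},

where an empty maximum is 0 and an empty minimum is m.

**Definition 1** ([2]) *A positive function f is stable if |max T(g_M)| + |min T(h_N)| ≤ p + q for all such M and N.*

**Lemma 1** *If f is stable, then*

|max T(g_M)| ≤ q for every non-empty M ⊆ min T(f).  (1)

**Proof** Take N = max T(f). Every x with f(x) < m lies below a maximal vector with the same value, so h_N = f. Hence |min T(h_N)| = p. □

Condition (1) is all that we use of stability.

## 3 First vectors and peaks

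### 3.1 The first vector below a point

We order X totally by letting u ≺ v if f(u) > f(v), or if f(u) = f(v) and u precedes v lexicographically. Define

φ(x) = the first element of {y | y ≤ x} in the order ≺.

Thus φ(x) is the lexicographically first y ≤ x with f(y) = f(x).

**Lemma 2** *Let f be positive.*

*a) If x ≤ y, then φ(y) ⪯ φ(x), with equality if and only if φ(y) ≤ x.*

*b) The image of φ is min T(f) ∪ {0}.*

*c) φ(x) can be computed in O(nr) steps.*

**Proof** a) Every vector below x is below y. So φ(y) ⪯ φ(x), and φ(y) is the first vector below x precisely when it lies below x.

b) Every y < φ(x) precedes φ(x) lexicographically, and so has a smaller value. Hence φ(x) ∈ min T(f) if f(x) > 0, and φ(x) = 0 otherwise. Conversely, φ fixes 0 and every minimal vector.

c) Start with y = x. For i = 1, …, n, use binary search to lower yᵢ as far as possible subject to f(y) = f(x). Suppose the first i − 1 coordinates now agree with those of a = φ(x). Then aᵢ is admissible for yᵢ, since a ≤ y[i ← aᵢ] ≤ x. No smaller value is admissible, since it would give a vector below x that precedes a. By induction the result is a. □

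### 3.2 Peaks

**Definition 2** *A vector x is a peak if φ(y) ≠ φ(x) for all y > x.*

In particular x\* is a peak. By Lemma 2a it suffices to check the upper neighbours of x. Therefore a peak can be recognised with at most n + 1 evaluations of φ.

**Lemma 3** *If f satisfies (1), then there are at most pq + 1 peaks.*

**Proof** Let x ≠ x\* be a peak. Put a = φ(x) and M = {v ∈ min T(f) | v ≺ a}. No member of M lies below x, so g_M(x) = 0.

If y > x, then φ(y) ≺ a ⪯ φ(0) = 0 by Lemma 2a. So φ(y) ∈ M by Lemma 2b, and g_M(y) > 0. Hence M is non-empty and x ∈ max T(g_M).

Since M depends only on a, condition (1) allows at most q such peaks for each a. Finally, a ≠ φ(x\*), which leaves at most p possibilities for a. □

**Lemma 4** *Let f be positive. For every peak c ≠ x\* there are a peak b > c and an index i such that c = b[i ← φ(b)ᵢ − 1].*

**Proof** Choose an upper neighbour c + eᵢ for which a = φ(c + eᵢ) is last in the order ≺. Since c is a peak, Lemma 2a gives a ≰ c. But a ≤ c + eᵢ, so aᵢ = cᵢ + 1.

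Let b be the greatest vector of the form c + keᵢ, k ≥ 1, with φ(b) = a. Then c = b[i ← aᵢ − 1], and it remains to check the upper neighbours of b.

If b + eᵢ ∈ X, then φ(b + eᵢ) ≠ a by the choice of b. If j ≠ i and b + eⱼ ∈ X, then

φ(b + eⱼ) ⪯ φ(c + eⱼ) ≺ a.

The first relation is Lemma 2a. The second holds by the choice of i, and it is strict because aᵢ > cᵢ implies a ≰ c + eⱼ. So b is a peak. □

## 4 Identification of stable functions

Lemma 4 tells us how to search for the peaks.

**Algorithm PEAKS**

*Input:* An oracle for a non-constant positive discrete function f.
*Output:* min T(f) and max T(f).

1. Put S := {x\*}.
2. While S contains an unprocessed vector b, compute a := φ(b) and process b as follows.
   - (i) If f(b) > 0, record a as a minimal vector.
   - (ii) If f(b) < m and f(y) > f(b) for every upper neighbour y of b, record b as a maximal vector.
   - (iii) For each i with aᵢ > 0, add b[i ← aᵢ − 1] to S if it is a peak and is not yet in S.
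3. Output the two recorded sets.

**Theorem 1** *Algorithm PEAKS identifies every non-constant positive discrete function f. If f satisfies (1), and in particular if f is stable, then it takes O(n³rpq) steps.*

**Proof** Only peaks enter S. By Lemma 4 and downward induction from x\*, every peak does.

The vectors recorded in (i) are minimal by Lemma 2b, and those recorded in (ii) are maximal by positivity. Conversely, let v ∈ min T(f). The set {x | φ(x) = v} is non-empty and its maximal elements are peaks, so v is recorded. Let w ∈ max T(f). For y > w we have f(φ(y)) = f(y) > f(w) = f(φ(w)). So w is a peak, and it is recorded too.

Store S and the two recorded sets in binary tries, so that a lookup or an insertion takes O(nr) steps. Keep the unprocessed vectors on a stack. Processing a peak requires at most n peak tests, hence O(n²) evaluations of φ. By Lemma 2c this takes O(n³r) steps, and the remaining work takes O(n²r) steps. Lemma 3 now gives the bound. □

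Since m_f² ≥ 4n²r²pq, the bound of Theorem 1 is O((n/r)·m_f²). This is O(m_f²) whenever n = O(r), in particular for fixed n, and it is O(n·m_f²) in all cases. Apart from the peak tests, the algorithm takes O(n²rpq) = O(m_f²) steps for every n.

**Example 1** Consider the Boolean function f = x₁x₂ ∨ x₂x₃x₄ ∨ x₁x₄, which is also used in [2]. Table 1 shows the search.

| Peak b | φ(b) | Vectors tested in (iii) |
|---|---|---|
| 1111 | 0111 | 1011, 1101, 1110 |
| 1011 | 1001 | 0011, 1010 |
| 1101 | 1001 | 0101, 1100 |
| 1110 | 1100 | 0110, 1010 |
| 0011, 0101, 0110, 1010 | 0000 | none |

*Table 1: The peaks of f*

The only vector that fails the peak test is 1100, because φ(1100) = φ(1110). The non-zero entries of the middle column form min T(f), and the peaks in the last row form max T(f). □

## 5 Conclusions

The polynomial-time identification of stable functions follows from two short facts about peaks: there are few of them, and each one other than x\* is obtained from a larger one by lowering a single coordinate. Only half of the stability condition is needed, and it is used only to count the peaks.

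The resulting bound is quadratic in the number of minimal and maximal vectors, with the cost of absorption included. The price is a larger number of oracle calls than in [2]. Whether the last factor n can be removed, so as to obtain O(m_f²) for all stable functions, is not settled here.
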